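\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\BFGS}{BFGS}

\begin{document}
\begin{frontmatter}

\title{Quasi-Newton methods and the complexity of descent without line search for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies multiobjective descent methods without line search, that is, deterministic first-order methods that evaluate the problem only at their iterates and never increase an objective. For $m$ strongly convex objectives in $n\ge2$ variables with Lipschitz continuous gradients and Hessians, we show that the optimal worst-case number of iterations is
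$\Theta(\kappa\ln\Delta+n\ln\ln(1/\varepsilon)/\ln n)$,
independently of $m$. Here $\kappa$ is the condition number, $\Delta$ and $\varepsilon$ are scale-invariant initial and final errors, and the result holds for $\kappa\ge C$, $\Delta\ge\kappa^3$ and $\varepsilon\le e^{-Cn}$, with an absolute constant $C$. The bound is attained by a quasi-Newton method with unit stepsizes, which uses the constants of the problem class, one Jacobian per iteration and no function values. We also examine the fixed stepsize formula of Chen, Zhao, Tang and Yang along the quasi-Newton direction of one common matrix, for strongly convex objectives of which only the gradients are Lipschitz continuous. With the BFGS update, every stepsize in $(0,1]$ produces a cycle for some biobjective problem whose condition number is below an absolute constant. A new rank-two secant update keeps the spectrum in a prescribed interval. For a suitable interval it gives convergence with any stepsize below $2/\kappa$, and no secant update has an asymptotically larger range.
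\end{abstract}

\end{frontmatter}

\section{Introduction}

Problems of design, allocation and learning usually involve several competing criteria, and one then looks for a Pareto optimal point. Scalarization methods require weights to be fixed in advance. Descent methods, such as the steepest descent \cite{FS}, Newton \cite{FGS}, quasi-Newton \cite{AP,CLY,Po,PS} and conjugate gradient (CG) \cite{LP} methods, need no weights and improve all the criteria of the starting point.

We consider the problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(f_1(x),\ldots,f_m(x))^\top
\end{equation}
and iterations $x^{k+1}=x^k+t_kd^k$. The stepsize $t_k$ normally comes from a line search, which tests $m$ inequalities at trial points. To avoid this, Chen, Zhao, Tang and Yang \cite{CZTY} extended a rule of Sun and Zhang \cite{SZ} and equipped the CG methods of \cite{LP} with
\begin{equation}\label{tk}
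t_k=-\frac{\delta\,\psi(x^k,d^k)}{\|d^k\|_{B^k}^2},\qquad \psi(x,d)=\max_{1\le i\le m}\ip{\nabla f_i(x)}{d}.
\end{equation}
Their analysis assumes that the eigenvalues of $B^k$ stay in an interval $[a,b]$ with $0<\delta<a/L$, where $L$ is the Lipschitz constant of the gradients. It gives descent of every objective and global convergence, without a rate. Their experiments use BFGS matrices, for which these bounds are not established, and reduce $\delta$ by testing function values. (A later revision of \cite{CZTY} enforces the bounds by shifting and scaling, and keeps the backtracking.) They ask how $B^k$ and $\delta$ should be chosen, and whether the technique extends to quasi-Newton methods. Behind these questions lies a more basic one: how fast can a descent method be if it may not use trial points?

Our main result, Theorem \ref{main}, answers this question for $\mu$-strongly convex objectives with $L$-Lipschitz gradients and $M$-Lipschitz Hessians. Let $\kappa=L/\mu$, and let the scale-invariant error \eqref{Delta} be reduced from $\Delta$ to $\varepsilon$. If $n\ge2$, $\kappa\ge C$, $\Delta\ge\kappa^3$ and $\varepsilon\le e^{-Cn}$, where $C$ is an absolute constant, then the best deterministic first-order descent method without line search needs
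\begin{equation}\label{theta}
\Theta\Big(\kappa\ln\Delta+\frac{n}{\ln n}\,\ln\ln\frac1\varepsilon\Big)
\end{equation}
iterations in the worst case, for every $m$. The first term rules out acceleration far from the solution set, whatever CG parameters or matrices are used. The second term shows that doubly logarithmic complexity is nevertheless possible. The upper bound is attained with unit stepsizes, by symmetric rank-one (SR1) matrices that majorize the Hessians.

The superlinear results of \cite{Po,PS} for multiobjective quasi-Newton methods are asymptotic and use line searches. For $m=1$, explicit rates are known locally for BFGS \cite{RN2} and for a corrected SR1 method \cite{Ye}, and globally both with line search \cite{JJM1,JJM2,Ro} and without it \cite{WFO,YGL}. These rates have the form $(C/k)^{ck}$, which corresponds to order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ iterations. The works \cite{WFO,Ye} are the closest to our algorithm. The idea of correcting a matrix so that it keeps majorizing the Hessian is due to Rodomanov and Nesterov \cite{RN1}, and determinants serve as potentials in \cite{RN2,Ye}. We apply a determinant estimate to one matrix that dominates the errors of all $m$ models, shifted by an amount proportional to the current error. A local count like the second term of \eqref{theta} is classical for multipoint secant and finite-difference Newton methods for equations \cite{Br,OR}, which need steps in general position or additional evaluation points.

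We then drop the assumption on the Hessians and apply \eqref{tk} to the quasi-Newton direction of one common matrix \cite{AP,CLY}, for which $t_k=\delta$. With the BFGS update, no $\delta\in(0,1]$ is safe for two strongly convex objectives, even if $\kappa$ is bounded by a fixed constant (Theorem \ref{cycle}). We construct a rank-two update that keeps the spectrum in a prescribed open interval and satisfies the secant equation whenever some matrix with such a spectrum does (Theorem \ref{interval}). On strongly convex problems it admits any $\delta<2/\kappa$, which is asymptotically optimal among secant updates. One-sided versions are known \cite{MR,VL}, and two-sided bounds are obtained in \cite{JJM1} by eigenvalue computations, without imposing the secant equation. Our update combines BFGS with the fractional linear transformation that Krein \cite{Kr} used in operator extension theory.

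Section \ref{s2} fixes the notation. Section \ref{s3} presents the two updates, and Section \ref{s4} proves convergence of the resulting methods. Section \ref{s5} contains the lower bounds and the counterexamples, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

Vectors carry the Euclidean norm, and matrices and higher derivatives the operator norm. We write $\|d\|_B^2=d^\top Bd$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for symmetric matrices. The steepest descent direction $v(x)$ is the minimizer of $\psi(x,d)+\|d\|^2/2$. As is well known \cite{FS}, $-v(x)$ is the point of least norm in the convex hull of the gradients $\nabla f_i(x)$, the point $x$ is Pareto critical if and only if $v(x)=0$, and
\begin{equation}\label{vc}
\min_d\ \Big\{\psi(x,d)+\frac c2\|d\|^2\Big\}=-\frac{\|v(x)\|^2}{2c}\qquad(c>0).
\end{equation}
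We measure the error by the merit function \cite{TFY}
\[
u(x)=\sup_{z\in\R^n}\min_i\,\{f_i(x)-f_i(z)\}\ \ge0 .
\]
It vanishes exactly at the weakly Pareto optimal points, which are Pareto optimal when the objectives are strictly convex. If all objectives equal $f$, then $u=f-\inf f$. If a step lowers every objective by at least $c$, it lowers $u$ by at least $c$.

\begin{definition}\label{def}
A \emph{first-order method} is a deterministic rule that computes $x^{k+1}$ from $x^j$, $F(x^j)$ and the Jacobians $JF(x^j)$, $0\le j\le k$. It is a \emph{descent method without line search} on a class of problems if $F(x^{k+1})\preceq F(x^k)$ for every $k$, every $x^0$ and every problem in the class. The rule may depend on the constants that define the class.
\end{definition}

For positive definite matrices $B_1,\ldots,B_m$, the quasi-Newton direction at $x$ is the unique solution of
\begin{equation}\label{sub}
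\min_d\ \max_i\Big\{\ip{\nabla f_i(x)}{d}+\frac12\|d\|_{B_i}^2\Big\}.
\end{equation}

\begin{lemma}\label{lsub}
Let $d$ solve \eqref{sub}, with optimal value $-\alpha$. There is a multiplier $\lambda$ in the unit simplex with
\[
\sum_i\lambda_i(\nabla f_i(x)+B_id)=0,\qquad \alpha=\frac12\sum_i\lambda_i\|d\|_{B_i}^2 .
\]
If $aI\preceq B_i\preceq bI$ for all $i$ and $a>0$, then $\alpha\ge\|v(x)\|^2/(2b)$ and $\|d\|\le\|v(x)\|/a$.
\end{lemma}
\begin{proof}
The first equation is the optimality condition, with $\lambda$ supported on the active indices. Averaging the active terms gives the second. By \eqref{vc}, $\|v(x)\|^2/(2b)\le\alpha\le\|v(x)\|^2/(2a)$. Finally, $\alpha\ge a\|d\|^2/2$.
\end{proof}

\begin{lemma}\label{linterp}
Let $0<c\le K$, and let finitely many triples $(x_j,g_j,\phi_j)\in\R^n\times\R^n\times\R$ satisfy
\[
\phi_j-\phi_l-\ip{g_l}{x_j-x_l}\ge c\|x_j-x_l\|^2,\qquad\|g_j-g_l\|\le K\|x_j-x_l\|
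\]
for all $j,l$. Then some $(c/2)$-strongly convex function $f$ with $(2K^2/c)$-Lipschitz gradient has $\nabla f(x_j)=g_j$ for all $j$.
\end{lemma}
\begin{proof}
By \cite[Theorem 4]{THG}, a $\mu$-strongly convex interpolant with $L$-Lipschitz gradient, $\mu<L$, exists if and only if, for all $j,l$,
\[
\phi_j-\phi_l-\ip{g_l}{x_j-x_l}\ge\frac{\|g_j-g_l\|^2/L+\mu\|x_j-x_l\|^2-2(\mu/L)\ip{g_j-g_l}{x_j-x_l}}{2(1-\mu/L)}.
\]
The hypothesis gives $\ip{g_j-g_l}{x_j-x_l}\ge0$. For the stated constants the right side is therefore at most $c\|x_j-x_l\|^2$.
\end{proof}

\section{New updates and their properties}\label{s3}

Each result below states which of the following assumptions it uses.

\begin{assumption}\label{A1}
Every gradient $\nabla f_i$ is $L$-Lipschitz continuous on $\R^n$.
\end{assumption}
\begin{assumption}\label{A2}
Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
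\begin{assumption}\label{A3}
Every Hessian $\nabla^2f_i$ exists and is $M$-Lipschitz continuous on $\R^n$, with $M>0$.
\end{assumption}

Under Assumptions \ref{A1} and \ref{A2}, $\min_i\{f_i(x)-f_i(x+d)\}$ lies between $-\psi(x,d)-L\|d\|^2/2$ and $-\psi(x,d)-\mu\|d\|^2/2$. Hence \eqref{vc} gives
\begin{equation}\label{uv}
\frac{\|v(x)\|^2}{2L}\le u(x)\le\frac{\|v(x)\|^2}{2\mu}.
\end{equation}
Under all three assumptions we put
\begin{equation}\label{Delta}
\Delta_k=M\mu^{-3/2}\sqrt{2u(x^k)}.
\end{equation}
By rescaling $x$ and $F$ we can give $\mu$ and $M$ any positive values, without changing $\kappa=L/\mu$ or $\Delta_k$.

\subsection{A rank-one update of majorants}

For $E\succeq0$ and $s\ne0$, let $E/s=E-Ess^\top E/(s^\top Es)$ if $Es\neq0$, and $E/s=E$ otherwise. If $A\preceq B$ are symmetric and $y=As$, then the SR1 update is well defined:
\begin{equation}\label{sr1}
\mathrm{SR1}(B,s,y)=B-\frac{(Bs-y)(Bs-y)^\top}{\ip{Bs-y}{s}}=A+(B-A)/s .
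\end{equation}
The fraction is read as zero when $Bs=y$.

\begin{lemma}\label{lshort}
Let $0\preceq E\preceq Z$, $s\ne0$, $\eta>0$ and $R=s^\top Zs/\|s\|^2$. Then $0\preceq E/s\preceq E$, $E/s\preceq Z/s$, and
\[
(R+\eta)\det(Z/s+\eta I)\le\eta\det(Z+\eta I).
\]
\end{lemma}
\begin{proof}
The order relations follow from $w^\top(E/s)w=\min_t\,(w+ts)^\top E(w+ts)$. In an orthonormal basis starting with $s/\|s\|$ we have $Z/s=\mathrm{diag}(0,S)$, so $\det(Z/s+\eta I)=\eta\det(S+\eta I)$. The first diagonal entry of $Z+\eta I$ is $R+\eta$, and its Schur complement is at least $S+\eta I$.
\end{proof}

\subsection{A rank-two update with prescribed spectral bounds}

Fix real numbers $a<b$, and let $\mathcal B$ be the set of symmetric matrices with $aI\prec B\prec bI$. The map
\[
\Phi(B)=(b-a)(bI-B)^{-1}-I,\qquad\Phi^{-1}(C)=bI-(b-a)(I+C)^{-1},
\]
is a bijection from $\mathcal B$ onto the positive definite matrices, and both directions preserve the order. Recall that
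\[
\BFGS(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.
\]
Put $\hat s=bs-y$ and $\hat y=y-as$. We call $(s,y)$ \emph{admissible} if $\ip{\hat s}{\hat y}>0$, and then define
\begin{equation}\label{U}
U(B,s,y)=\Phi^{-1}\big(\BFGS(\Phi(B),\hat s,\hat y)\big).
\end{equation}

\begin{theorem}\label{interval}
The update \eqref{U} has the following properties.
\begin{enumerate}
\item[\rm(i)] Let $B\in\mathcal B$ and $s\neq0$. Some $X\in\mathcal B$ satisfies $Xs=y$ if and only if $(s,y)$ is admissible. In that case $B^+=U(B,s,y)$ lies in $\mathcal B$, $B^+s=y$, and $B^+-B$ has rank at most two. The pair $(B,\Phi(B))$ can be updated in $O(n^2)$ operations.
\item[\rm(ii)] Let $A^k$ be symmetric matrices with spectra in one compact subinterval of $(a,b)$ and $\sum_k\|A^{k+1}-A^k\|<\infty$. Let $B^0\in\mathcal B$ and $B^{k+1}=U(B^k,s^k,A^ks^k)$, with arbitrary $s^k\ne0$. Then
\[
\sum_k\frac{\|(B^k-A^k)s^k\|^2}{\|s^k\|^2}\le\sum_k\|B^{k+1}-B^k\|^2<\infty .
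\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $\hat s+\hat y=(b-a)s$, every $X\in\mathcal B$ satisfies
\[
\Phi(X)\hat s-\hat y=(b-a)(bI-X)^{-1}(Xs-y).
\]
Thus $Xs=y$ is equivalent to $\Phi(X)\hat s=\hat y$. If it holds, then $\hat s=(bI-X)s\ne0$, and so $\ip{\hat s}{\hat y}>0$. Conversely, for an admissible pair the BFGS matrix in \eqref{U} is positive definite and maps $\hat s$ to $\hat y$. The rank and the cost follow from the Sherman--Morrison formula.

(ii) Let $C^k=\Phi(B^k)$, $X^k=\Phi(A^k)$ and $D(X,Y)=\tr(XY^{-1})-\ln\det(XY^{-1})-n\ge0$. We use the variational property of BFGS \cite{Fl} in the following form. By the inverse BFGS formula, $(C^k)^{-1}-(C^{k+1})^{-1}=\hat sw^\top+w\hat s^\top$ for some $w$, while $(X^k-C^{k+1})\hat s=0$. Hence
\[
D(X^k,C^k)-D(X^k,C^{k+1})-D(C^{k+1},C^k)=\tr\big[(X^k-C^{k+1})((C^k)^{-1}-(C^{k+1})^{-1})\big]=0 .
\]
By hypothesis, $e^{-\beta_k}X^k\preceq X^{k+1}\preceq e^{\beta_k}X^k$ for some summable $\beta_k\ge0$. Since $2\ln t\le t$, we have $\tr(XY^{-1})\le2(D(X,Y)+n)$. Therefore
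\[
D(X^{k+1},Y)+n\le(2e^{\beta_k}-1+\beta_k)(D(X^k,Y)+n)\le e^{3\beta_k}(D(X^k,Y)+n).
\]
With $Y=C^{k+1}$, the last two displays give $\sum_kD(C^{k+1},C^k)\le e^{3\sum_k\beta_k}(D(X^0,C^0)+n)$. Consequently, the least $\tau_k\ge1$ with $\tau_k^{-1}C^k\preceq C^{k+1}\preceq\tau_kC^k$ satisfies $\sum_k(\tau_k-1)^2<\infty$. Comparing eigenvalues shows that $\Phi^{-1}(\tau C)\preceq\Phi^{-1}(C)+(b-a)(\tau-1)I$ for $\tau\ge1$. So $\|B^{k+1}-B^k\|\le(b-a)(\tau_k-1)$. Finally, $A^ks^k=B^{k+1}s^k$.
\end{proof}

\begin{remark}
Part (ii) gives the Dennis--Mor\'e condition \cite{DM} along arbitrary directions. Part (i) cannot be achieved by the Broyden class, or by any update whose correction has its range in $\mathrm{span}\{s,y,Bs\}$. Indeed, take $(a,b)=(-1,1)$, $B=0.9(e_2e_3^\top+e_3e_2^\top)$ and the admissible pair $s=e_1$, $y=e_2/2$. Such an update $X$ has $Xe_1=e_2/2$ and $Xe_3=0.9e_2$, so symmetry gives $\|Xe_2\|>1$. Scaling and shifting transfer the example to any interval.
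\end{remark}

\section{Convergence analysis}\label{s4}

\subsection{Unit stepsizes}

Algorithm \ref{alg} keeps one matrix for each objective. After the rank-one update it moves the matrix toward $2LI$, far enough to majorize the Hessian along the next step.

\begin{algorithm}[h]
\caption{Quasi-Newton algorithm without line search to solve \eqref{mop}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R^n$, $L$, $M$ and $a\in(0,L]$. Set $B_i^0=2LI$ for all $i$.
\For{$k=0,1,2,\ldots$}
\State If $v(x^k)=0$, return $x^k$;
\State Let $s^k$ solve \eqref{sub} at $x^k$ with the matrices $B_i^k$, and set $x^{k+1}=x^k+s^k$;
\State Set $\gamma_k=\min\{1,\ (M/L)(\|s^k\|+\|v(x^{k+1})\|/a)\}$;
\For{$i=1,\ldots,m$}
\State Set $G_i^k=\mathrm{SR1}(B_i^k,s^k,\nabla f_i(x^{k+1})-\nabla f_i(x^k))$; if $G_i^k\not\succeq aI$, reset $G_i^k=B_i^k$;
\State Set $B_i^{k+1}=(1-\gamma_k)G_i^k+2\gamma_kLI$;
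\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops, we continue the sequence as a constant one, with $\gamma_k=0$. We write $v^k=v(x^k)$ and $A_i^k=\int_0^1\nabla^2f_i(x^k+ts^k)\,dt$, so that $\nabla f_i(x^{k+1})-\nabla f_i(x^k)=A_i^ks^k$.

\begin{lemma}\label{lmaj}
Under Assumptions \ref{A1} and \ref{A3}, Algorithm \ref{alg} is well defined, $aI\preceq B_i^k\preceq2LI$, and $\nabla^2f_i(x)\preceq B_i^k$ for all $x$ on the segment $[x^k,x^{k+1}]$.
\end{lemma}
\begin{proof}
The claim is clear for $k=0$. If it holds for $k$, then $A_i^k\preceq B_i^k$. By \eqref{sr1} and Lemma \ref{lshort}, $A_i^k\preceq G_i^k\preceq B_i^k$, and $G_i^k\succeq aI$ by construction. Hence $aI\preceq B_i^{k+1}\preceq2LI$, and Lemma \ref{lsub} gives $\|s^{k+1}\|\le\|v^{k+1}\|/a$. If $\gamma_k=1$, nothing remains to be shown. Otherwise, for $x\in[x^{k+1},x^{k+2}]$,
\begin{equation}\label{drift}
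\|\nabla^2f_i(x)-A_i^k\|\le M(\|s^k\|+\|s^{k+1}\|)\le\gamma_kL .
\end{equation}
Since $A_i^k\preceq LI$, we conclude that $B_i^{k+1}\succeq A_i^k+\gamma_k(2LI-A_i^k)\succeq A_i^k+\gamma_kLI\succeq\nabla^2f_i(x)$.
\end{proof}

\begin{theorem}\label{upper}
Consider Algorithm \ref{alg} under Assumptions \ref{A1} and \ref{A3}.
\begin{enumerate}
\item[\rm(i)] For all $i$ and $k$, $f_i(x^{k+1})\le f_i(x^k)-\|v^k\|^2/(4L)$. In particular, $\sum_k\|v^k\|^2\le4Lu(x^0)$.
\item[\rm(ii)] Suppose also that Assumption \ref{A2} holds and $a\le\mu$, and let $\Gamma=1920\kappa^5L/a$. Then $x^k$ converges to a Pareto optimal point, $\Delta_{k+1}\le e^{-1/(4\kappa)}\Delta_k$ for all $k$, and
\begin{equation}\label{order}
\Gamma\Delta_{k+2n}\le(\Gamma\Delta_k)^{1+n/2}\qquad\text{whenever }\Gamma\Delta_k\le1 .
\end{equation}
Consequently, for $0<\varepsilon\le1/2$, we have $\Delta_k\le\varepsilon$ as soon as
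\begin{equation}\label{count}
k\ge\big\lceil4\kappa\ln(1+2\Gamma\Delta_0)\big\rceil+2n\Big\lceil\frac{\ln\log_2(1/\varepsilon)}{\ln(1+n/2)}\Big\rceil .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{lmaj}, $f_i(x^{k+1})-f_i(x^k)$ is at most the optimal value of \eqref{sub}. Now apply Lemma \ref{lsub} with $b=2L$.

(ii) Part (i) and \eqref{uv} give $u(x^{k+1})\le(1-1/(2\kappa))u(x^k)$, which implies the linear estimate. By \eqref{uv} and $\|s^k\|\le\|v^k\|/a$, the steps are summable. The limit of $x^k$ has no larger objective values than any iterate, so $u$ vanishes there.

To prove \eqref{order}, fix $j$ with $\Gamma\Delta_j\le1$. We may assume $\Delta_{j+2n}>0$. By \eqref{uv},
\[
\gamma_k\le\frac{M(\|v^k\|+\|v^{k+1}\|)}{aL}\le\frac{2L}{a}\kappa^{-3/2}\Delta_k .
\]
The linear estimate gives $\sum_{k\ge j}\Delta_k\le5\kappa\Delta_j$. Therefore
\begin{equation}\label{tail}
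3\sum_{k\ge j}\gamma_k\le\eta:=\frac{30L}{a}\Delta_j\le1 .
\end{equation}

Let $E_i^k=B_i^k-A_i^k$, so that $0\preceq E_i^k\preceq2LI$. The SR1 matrix is at least $A_i^k\succeq\mu I$, so it is never reset, and $G_i^k=A_i^k+E_i^k/s^k$. It follows that
\[
E_i^{k+1}\preceq E_i^k/s^k+3\gamma_kLI .
\]
This is trivial if $\gamma_k=1$, and otherwise follows from \eqref{drift}, which gives $\|A_i^{k+1}-A_i^k\|\le\gamma_kL$. Define
\[
Z^j=2I,\qquad Z^{k+1}=Z^k/s^k+3\gamma_kI,\qquad R_k=\frac{(s^k)^\top Z^ks^k}{\|s^k\|^2}.
\]
By induction and Lemma \ref{lshort}, $E_i^k\preceq LZ^k$ for all $i$ simultaneously. Hence $\|E_i^ks^k\|^2\le2L\,(s^k)^\top E_i^ks^k\le2L^2R_k\|s^k\|^2$. The multiplier $\lambda$ of iteration $k$ satisfies $\sum_i\lambda_i\nabla f_i(x^{k+1})=-\sum_i\lambda_iE_i^ks^k$. Moreover, $\|s^k\|\le\|v^k\|/\mu$, because $B_i^k\succeq\mu I$. Thus
\begin{equation}\label{vR}
\|v^{k+1}\|^2\le\max_i\|E_i^ks^k\|^2\le2\kappa^2R_k\|v^k\|^2 .
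\end{equation}

It remains to bound the product of the $R_k$. Put $\eta_k=\eta+3\sum_{l\ge k}\gamma_l$ and $D_k=\det(Z^k+\eta_kI)$. By \eqref{tail}, $\eta\le\eta_k\le2\eta$. Since $Z^{k+1}+\eta_{k+1}I=Z^k/s^k+\eta_kI$, Lemma \ref{lshort} gives $R_k\le2\eta D_k/D_{k+1}$. Also $D_j\le4^n$ and $D_{j+2n}\ge\eta^n$. Therefore
\[
\prod_{k=j}^{j+2n-1}R_k\le(2\eta)^{2n}(4/\eta)^n=(16\eta)^n .
\]
With \eqref{uv} and \eqref{vR}, we obtain
\[
\frac{\Delta_{j+2n}^2}{\Delta_j^2}\le\kappa\,\frac{\|v^{j+2n}\|^2}{\|v^j\|^2}\le\kappa(64\kappa^4\eta)^n\le(\Gamma\Delta_j)^n,
\]
which is \eqref{order}. After the number of iterations in the first term of \eqref{count} we have $\Gamma\Delta_k\le1/2$. After $2nl$ further iterations, $\Delta_k\le\Gamma\Delta_k\le2^{-(1+n/2)^l}$.
\end{proof}

\begin{remark}
No independence of the steps or of the gradients, and no uniqueness of the multipliers, is required. The algorithm needs only a lower estimate $a$ of $\mu$, and this estimate enters \eqref{count} through a logarithm.
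\end{remark}

\subsection{Fixed stepsizes and one common matrix}

If all matrices in \eqref{sub} equal $B^k$, then Lemma \ref{lsub} gives $\psi(x^k,d^k)=-\|d^k\|_{B^k}^2$, and \eqref{tk} becomes $t_k=\delta$. With this direction $d^k$ and its multiplier $\lambda^k$, consider
\begin{equation}\label{fixed}
s^k=\delta d^k,\qquad x^{k+1}=x^k+s^k,\qquad y^k=\sum_i\lambda_i^k\big(\nabla f_i(x^{k+1})-\nabla f_i(x^k)\big).
\end{equation}

\begin{theorem}\label{tfixed}
Let Assumption \ref{A1} hold, $0<a<b$, $B^0\in\mathcal B$ and $0<\delta<2a/L$. In \eqref{fixed}, take $B^{k+1}=U(B^k,s^k,y^k)$ if the pair is admissible, and $B^{k+1}=B^k$ otherwise. Then, with $c=\delta(1-\delta L/(2a))/b$,
\[
f_i(x^{k+1})\le f_i(x^k)-c\|v(x^k)\|^2\qquad\text{for all $i$ and $k$}.
\]
If Assumption \ref{A2} also holds, $a<\mu$ and $b>L$, then $B^{k+1}s^k=y^k$ and $u(x^{k+1})\le(1-2\mu c)u(x^k)$ for all $k$.
\end{theorem}
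\begin{proof}
By Theorem \ref{interval}, $B^k\in\mathcal B$. Hence
\[
f_i(x^{k+1})-f_i(x^k)\le-\delta\|d^k\|_{B^k}^2+\frac{L\delta^2}2\|d^k\|^2\le-\delta\Big(1-\frac{\delta L}{2a}\Big)\|d^k\|_{B^k}^2,
\]
and $\|d^k\|_{B^k}^2\ge\|v(x^k)\|^2/b$ by Lemma \ref{lsub}. The linear rate follows from \eqref{uv}. Under Assumption \ref{A2}, \cite[Theorem 2.1.12]{Ne} applied to $\sum_i\lambda_i^kf_i$ gives $\ip{Ls^k-y^k}{y^k-\mu s^k}\ge0$. That is, $y^k$ lies in the closed ball with diameter $[\mu s^k,Ls^k]$. For $s^k\neq0$, this ball lies in the open ball with diameter $[as^k,bs^k]$, so the pair is admissible.
\end{proof}

Since \eqref{U} places no restriction on the directions, the same rule gives the spectral bounds assumed for the CG methods of \cite{CZTY}.

\section{Lower bounds and counterexamples}\label{s5}

\subsection{Lower complexity bounds}

In this subsection all objectives equal one function $f$. We use the resisting oracle technique \cite{NY}, and modify $f$ repeatedly in a region that the method has not yet visited. Let $\mathbb B(c,r)$ denote an open ball. Fix a smooth radial function $\chi$, with a profile independent of $n$, such that $\chi(y)=1$ for $\|y\|\le1/4$ and $\chi(y)=0$ for $\|y\|\ge1/2$. Fix an absolute constant $\theta\in(0,1/16]$ such that
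\begin{equation}\label{bump}
\|\nabla^2(\theta\chi P)\|\le\frac1{12},\qquad\|\nabla^3(\theta\chi P)\|\le\frac1{12}
\end{equation}
for all polynomials $P$ of degree at most two with $P(0)=0$, $\|\nabla P(0)\|\le2$ and $\|\nabla^2P\|\le2$.

\begin{proposition}\label{low1}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $n\ge1$, $\kappa\ge\kappa_0$ and $\Delta\ge\kappa^3$. For every descent method without line search on the class defined by Assumptions \ref{A1}--\ref{A3}, there are a problem in this class and a starting point with $\Delta_0\le\Delta$ and $\Delta_k>1$ for all $k\le c_0\kappa\ln\Delta$.
\end{proposition}
\begin{proof}
Let $\nu=\theta/200$, and rescale so that $\mu=\nu/(1+\nu)$ and $M=2$. Let $T=\lfloor c\kappa\rfloor$. The absolute constant $c>0$ is fixed below, and $\kappa_0$ is so large that $T\ge1$ and $L\ge6$.

\emph{Step 1: one stage.} Suppose that $f$ is smooth,
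\begin{equation}\label{inv}
I\preceq\nabla^2f\preceq3I,\qquad\|\nabla^3f\|\le1,
\end{equation}
and, after a translation and the addition of a constant, $f(x)=\|x\|^2$ on $\mathbb B(0,r)$, where $r\ge\kappa^2$ and $x^0\notin\mathbb B(0,r)$. Run the method on $f$. Let $k'$ and $k''$ be the first indices of iterates in $\mathbb B(0,r)$ and $\mathbb B(0,r/2)$. If $k''$ does not exist, then $\Delta_k>1$ for all $k$ and the construction ends. Otherwise, choose a unit vector $w$ with $\ip{w}{x^{k''}}\le0$, and replace $f$ by
\[
f(x)-2\theta r\chi(x/r)\ip{w}{x}.
\]
This preserves $x^0,\ldots,x^{k''}$, and it preserves \eqref{inv} by \eqref{bump}. On $\mathbb B'=\mathbb B(\theta rw,\theta r/2)$ the new function, again called $f$, equals $\|x-\theta rw\|^2-\theta^2r^2$. We claim that
\begin{equation}\label{claim}
x^k\notin\mathbb B'\qquad\text{for all }k\le k'+T .
\end{equation}
We may assume $k''\le k'+T$. By convexity,
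\begin{equation}\label{levels}
f(x^{k'})\le r^2,\qquad f(x^{k''})\le r^2/4,\qquad f(x)\ge2r\|x\|-r^2\quad\text{for }\|x\|\ge r .
\end{equation}

\emph{Step 2: the restriction imposed by descent.} Let $\|z\|=r/16$ and $\tau=\nu r^2/T$. Put
\[
\Psi_k(z)=\max_{j\le k}\{\ip{z}{x^j}-f(x^j)\},\qquad d_k=f(x^k)-f(x^{k+1})\ge0 .
\]
Fix a smooth convex function $H_0$ with $H_0=0$ on $(-\infty,0]$ and $H_0'=1$ on $[1,\infty)$. Let $H(t)=\tau H_0(t/\tau)/(1+\nu)$, so that $H(t)\ge(t-\tau)/(1+\nu)$. For $k\ge k'$, define
\[
\ell(x)=\ip zx-\Psi_k(z),\qquad\tilde f=f+H(\ell-f).
\]
Since $\Psi_k(z)\ge-17r^2/16$, it follows from \eqref{levels} that the set $\{\ell>f\}$ lies in $\mathbb B(0,2r)$. There $\|z-\nabla f\|\le7r$. Writing $H'$ and $H''$ for the derivatives at $\ell-f$, we have
\[
\nabla^2\tilde f=(1-H')\nabla^2f+H''(z-\nabla f)(z-\nabla f)^\top .
\]
Here $0\le H'\le1-\mu$, $0\le H''=O(1/\tau)$ and $H'''=O(1/\tau^2)$. Hence, with absolute constants,
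\[
\mu I\preceq\nabla^2\tilde f\preceq(3+O(T))I,\qquad\|\nabla^3\tilde f\|\le1+O(r/\tau+r^3/\tau^2)=1+O(T^2/r).
\]
As $L=\kappa\mu$ and $r\ge\kappa^2$, we can fix $c$ so that $\tilde f$ belongs to the class.

We have $\ell\le f$ at $x^0,\ldots,x^k$, so $f$ and $\tilde f$ have the same values and gradients at these points. The method therefore produces the same $x^{k+1}$ for $\tilde f$, and it may not increase $\tilde f$. This means $H(\ell(x^{k+1})-f(x^{k+1}))\le d_k$, and so
\begin{equation}\label{Psi}
\Psi_{k+1}(z)\le\Psi_k(z)+d_k+(\nu d_k+\tau).
\end{equation}
The terms $\nu d_k+\tau$ with $k'\le k<k'+T$ add up to at most $\sigma=3\nu r^2$.

\emph{Step 3: the iterates stay near $x^{k''}$.} Fix $z$. Call $k$ \emph{isolated} if the maxima defining $\Psi_k(z)$ and $\Psi_k(-z)$ are both attained at $j=k$. Let $V_k=\Psi_k(z)+\Psi_k(-z)\ge-2f(x^k)$.

Suppose that no index in $[k',k'']$ is isolated. By \eqref{levels}, $\ip{\pm z}{x^j}-f(x^j)\le r^2/16-r^2$ for $j<k'$. Thus one of $\Psi_{k'}(\pm z)$ is at most $r^2/16-r^2$, and the other is at most $r^2/16-f(x^{k'})$. At each later index up to $k''$, at least one of the two maxima does not change. So \eqref{Psi} gives
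\[
-2f(x^{k''})\le V_{k''}\le V_{k'}+f(x^{k'})-f(x^{k''})+\sigma\le-\frac78r^2-f(x^{k''})+\sigma .
\]
This contradicts $f(x^{k''})\le r^2/4$. Hence some $l\in[k',k'']$ is isolated. For $l\le k\le k'+T$, \eqref{Psi} yields
\[
\ip{\pm z}{x^k}\le\Psi_k(\pm z)+f(x^k)\le\Psi_l(\pm z)+f(x^l)+\sigma=\ip{\pm z}{x^l}+\sigma .
\]
Therefore $|\ip{z}{x^k-x^{k''}}|\le2\sigma$ for $k''\le k\le k'+T$. Since the direction of $z$ is arbitrary, $\|x^k-x^{k''}\|\le96\nu r<\theta r/2$. Together with $\|x^{k''}-\theta rw\|\ge\theta r$, this proves \eqref{claim}.

\emph{Step 4: counting the stages.} Start with $f(x)=\|x\|^2$ and $\|x^0\|=r_0=\mu^{3/2}\Delta/4$, and repeat the stage with $\mathbb B'$ as the new ball. The radii are $r_j=(\theta/2)^jr_0$. The gradient at $x^0$ never changes, so \eqref{inv} gives $u(x^0)\le2r_0^2$, that is, $\Delta_0\le\Delta$. Let $J$ be the largest index with $r_J\ge\kappa^2$. Since $\Delta/\kappa^2\ge\Delta^{1/3}$, $J$ is at least a positive absolute multiple of $\ln\Delta$ when $\kappa_0$ is large. By \eqref{claim}, no iterate with $k\le JT$ lies in the last ball. For these iterates $u(x^k)\ge r_J^2$, and so $\Delta_k>1$.
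\end{proof}

\begin{remark}
A method that guarantees descent under Assumptions \ref{A1} and \ref{A2} alone also does so under Assumptions \ref{A1}--\ref{A3}. Take $\Delta=\varepsilon^{-1/2}$ in Proposition \ref{low1}. For $\kappa\ge\kappa_0$ and $\varepsilon\le\kappa^{-6}$, such a method needs $\Omega(\kappa\ln(1/\varepsilon))$ iterations in the worst case to reach $u(x^k)\le\varepsilon u(x^0)$. Thus no CG method with stepsize \eqref{tk} that guarantees descent on this class improves on the worst-case order of steepest descent.
\end{remark}

\begin{proposition}\label{low2}
Let $n\ge2$, $\kappa\ge3$, $N=\lfloor n/2\rfloor$ and $c_1=\ln(2/\theta)$. For every first-order method and every integer $J\ge1$, there are a problem satisfying Assumptions \ref{A1}--\ref{A3} and a starting point with $\Delta_0\le2$ and $\Delta_k\ge\exp(-c_1n^J)$ for all $k\le JN$.
\end{proposition}
\begin{proof}
Rescale so that $\mu=M=1$. We construct functions $f_j$ such that $f_j(x)=f_j(z_j)+\frac12\|x-z_j\|_{A_j}^2$ on an ellipsoid $\Omega_j=\{x:\|x-z_j\|_{A_j}<r_j\}$ that contains none of $x^0,\ldots,x^{jN}$. In this proof the subscript of $f$ counts the stages. Start with $f_0(x)=\|x\|^2$, $r_0=1$ and $\|x^0\|=1$.

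Given $f_j$, use the coordinates $y=A_j^{1/2}(x-z_j)/r_j$, put $\eta=\theta r_j$, and set
\[
f_{j+1}=f_j-\eta r_j^2\chi(y)P(y),\qquad P(y)=\ip{w_1}{y}+\sum_{l=1}^{N-1}\ip{w_l}{y}\ip{w_{l+1}}{y}.
\]
The unit vectors $w_l$ are chosen during the run. Let $y^l$ be the coordinates of $x^{jN+l}$. Once $y^l$ is known, choose $w_l$ orthogonal to $y^1,\ldots,y^l$ and $w_1,\ldots,w_{l-1}$. This is possible because $2l-1<n$. The value and the gradient of $P$ at $y^l$ then depend only on $w_1,\ldots,w_l$, so the procedure is consistent. The data at $x^0,\ldots,x^{jN}$ do not change.

For $\|y\|\le1/4$, $f_{j+1}$ equals $r_j^2(\frac12\|y\|^2-\eta P(y))$ plus a constant. Let $Q$ be the adjacency matrix of a path on $N$ vertices. The minimizer $y^*$ of this quadratic has coefficient vector $\eta\sum_{l\ge0}(\eta Q)^le_1$ with respect to $w_1,\ldots,w_N$. Hence $\|y^*\|\le2\eta$ and $\ip{w_N}{y^*}\ge\eta^N$. Let $z_{j+1}$ and $A_{j+1}$ be the minimizer and the Hessian of the quadratic in the original coordinates, and put $r_{j+1}=r_j\eta^N/2$. Since $A_{j+1}\succeq A_j/4$, we have $\|y-y^*\|<\eta^N$ on $\Omega_{j+1}$. So $\Omega_{j+1}$ lies in $\{\|y\|<1/4\}$ and misses the hyperplane $\ip{w_N}{y}=0$, which contains $y^1,\ldots,y^N$.

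By \eqref{bump} and induction, stage $j$ changes the Hessian by at most $r_j/4$, and $\sum_jr_j\le2$. Thus $I\preceq\nabla^2f_j\preceq3I$ for all $j$. The third derivative of each perturbation has norm at most $3^{3/2}/12<1$, and it is supported where $\nabla^3f_j=0$. Hence $f_J$ belongs to the class.

For this function, $\|\nabla f_J(x^0)\|=2$ gives $\Delta_0\le2$, and convexity gives $\Delta_k\ge r_J$ for $k\le JN$. Finally, $\theta r_{j+1}/2\ge(\theta r_j/2)^{N+1}$ and $N+1\le n$, so $r_J\ge(\theta/2)^{n^J}$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for $m\ge1$, $n\ge2$, $\kappa\ge C$, $\Delta\ge\kappa^3$ and $0<\varepsilon\le e^{-Cn}$. Consider the descent methods without line search on the class defined by Assumptions \ref{A1}--\ref{A3}. The least number of iterations within which such a method guarantees $\Delta_k\le\varepsilon$ whenever $\Delta_0\le\Delta$ is
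\[
\Theta\Big(\kappa\ln\Delta+\frac{n}{\ln n}\,\ln\ln\frac1\varepsilon\Big),
\]
with absolute implied constants. Algorithm \ref{alg} with $a=\mu$ attains this order.
\end{theorem}
\begin{proof}
Take $C=\max\{\kappa_0,c_1^2\}$ and $\ell=\ln(1/\varepsilon)\ge c_1^2n$. The upper bound follows from \eqref{count}, since $\Gamma\le1920\Delta^2$, $\ln(1+n/2)\ge\frac12\ln n$ and $\ln\ell\ge\ln n$.

Proposition \ref{low1} gives the lower bound $c_0\kappa\ln\Delta$. Next, let $J\ge1$ be the largest integer with $c_1n^J<\ell$. Then $2J\ln n\ge(J+1)\ln n\ge\ln(\ell/c_1)\ge\frac12\ln\ell$. So Proposition \ref{low2} gives the lower bound $JN\ge n\ln\ell/(12\ln n)$. The larger of the two bounds is at least half their sum.
\end{proof}

\subsection{Cycles with fixed stepsizes}

Theorem \ref{tfixed} covers any $\delta<2/\kappa$ if $a$ is close enough to $\mu$. The next result shows that this range is asymptotically optimal as $\kappa\to\infty$.

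\begin{proposition}\label{secant}
For every $\delta\in(0,1]$ there is a problem with $m=n=1$ that satisfies Assumptions \ref{A1} and \ref{A2} with $\kappa\le2/\delta+4$, on which \eqref{fixed} with $B^0=1$ has a cycle for every update satisfying $B^{k+1}s^k=y^k$.
\end{proposition}
\begin{proof}
Let $\rho\in(0,1)$ solve $\rho^2+(2/\delta-\delta)\rho=1$, and put $q=(1-\rho)/(1+\rho)$. Let $f'$ be odd and continuous, with slope $1$ outside $[-q,q]$. Inside this interval let its slope be
\[
\frac{1+q}{\delta q}=\frac2\delta+\frac{2(1+\rho)}{2-\delta^2}\le\frac2\delta+4 .
\]
From $x^0=q$ we get $x^1=-1$ and $B^1=2/\delta+\rho$. The next step is $(1+q)(1+\delta\rho)/B^1=1-q$. Hence $x^2=-q$ and $B^2=1$, and the cycle closes by symmetry.
\end{proof}

For BFGS and two objectives, a bound on $\kappa$ does not leave any safe stepsize. As in \cite{GTD}, we prescribe a cycle first and obtain the functions by interpolation.

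\begin{theorem}\label{cycle}
There is an absolute constant $\kappa_1$ with the following property. For every $\delta\in(0,1]$ there are a problem with $m=n=2$, satisfying Assumptions \ref{A1} and \ref{A2} with $\kappa\le\kappa_1$, and a starting point, such that \eqref{fixed} with $B^0=I$ and $B^{k+1}=\BFGS(B^k,s^k,y^k)$ is periodic and no iterate is Pareto critical.
\end{theorem}
\begin{proof}
It suffices to treat $\delta$ below an absolute constant. For larger $\delta$, take both objectives equal to $f(x_1)+x_2^2/2$, with $f$ from Proposition \ref{secant}. All constants in $O(\cdot)$ below are absolute.

For $p\in\R^2$ let $p^\perp=(-p_2,p_1)$ and $h(B,p)=p^\top Bp/\det B$. In the plane, $B-Bpp^\top B/(p^\top Bp)=p^\perp(p^\perp)^\top/h(B,p)$. Hence, for positive definite $B$ and $B'$,
\begin{equation}\label{plane}
h(B',s)=h(B,s)\quad\Longrightarrow\quad B'=\BFGS(B,s,B's).
\end{equation}

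\emph{Step 1: a zigzag.} Put $q=1-6\delta$, $\omega=1/10$ and $\epsilon=240\delta^2/(1+q)$. Let $\xi_0=1$, $x^0=(1,-\epsilon)$ and
\[
\xi_k=(1-\delta)q^{k-1},\qquad x^k=\xi_k\,(1,(-1)^k\epsilon)\qquad(k\ge1).
\]
Then $s^k=x^{k+1}-x^k=-l_kp^k$, where $l_0=\delta$ and $p^0=x^0$, while $l_k=6\delta\xi_k$ and $p^k=(1,40(-1)^k\delta)$ for $k\ge1$. Let $\zeta^k=(1,0)$ for even $k$ and $\zeta^k=(1,-\omega)$ for odd $k$. Starting from $B^0=I$, define $h_k=h(B^k,p^k)$ and, for $k\ge1$,
\[
B^k=c_k\zeta^k(\zeta^k)^\top+\frac{(p^{k-1})^\perp((p^{k-1})^\perp)^\top}{h_{k-1}},\qquad c_k=\frac{\delta q^k}{l_k\ip{\zeta^k}{p^k}}=\frac16+O(\delta).
\]
We have $\det B^k=c_k\ip{\zeta^k}{p^{k-1}}^2/h_{k-1}>0$. Therefore $h(B^k,p^{k-1})=h_{k-1}$, and
\[
h_k=h_{k-1}\Big(\frac{\ip{\zeta^k}{p^k}}{\ip{\zeta^k}{p^{k-1}}}\Big)^2+O(\delta^2),
\]
with a nonnegative remainder. The quotient is $1$ for even $k$, $(1+4\delta)/(1-4\delta)$ for odd $k\ge3$, and $1+4\delta+O(\delta^2)$ for $k=1$. Thus $h_k\ge1$, and
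\[
\ln h_k=(8\delta+O(\delta^2))k+O(\delta),\qquad\ln\xi_k=-(6\delta+O(\delta^2))k+O(\delta).
\]
Fix an even $N\ge4$ with $h_{N-1}\xi_N\ge\delta^{-4}$ and $h_{N-1}\xi_N^2\le1$. Then $\xi_N\le\delta^4$. We keep $x^0,\ldots,x^N$ and $B^0,\ldots,B^{N-1}$, and redefine the later terms.

\emph{Step 2: closing the cycle.} For $0<\tau\le\delta^2\xi_N$, let $w=e_2+O(\delta^2)$ be the vector with $\|w\|=\|x^0\|$ and $\ip{x^N}{w-x^N}=-\tau$. It depends continuously on $\tau$. Set
\[
s^N=w-x^N,\qquad B^N=\frac\delta\tau x^N(x^N)^\top+\frac{(s^N)^\perp((s^N)^\perp)^\top}{\|s^N\|^2}.
\]
Then $B^Ns^N=-\delta x^N$, $\det B^N=\delta\tau/\|s^N\|^2$ and $h(B^N,s^N)=h(I,s^N)$. Moreover,
\[
h(B^N,p^{N-1})=(1+O(\delta))\frac{1+\delta\xi_N^2/\tau}{\delta\tau}.
\]
This tends to infinity as $\tau\to0$, and is less than $h_{N-1}$ at $\tau=\delta^2\xi_N$. Choose $\tau$ so that it equals $h_{N-1}$. Then $\delta\xi_N^2/\tau\le2\delta^2h_{N-1}\xi_N^2\le2\delta^2$, and so $B^N=e_1e_1^\top+O(\delta^2)$.

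Let $S$ be the reflection that exchanges $x^0$ and $w$. It differs by $O(\delta^2)$ from the exchange of the two coordinates. Put $x^{N+1+k}=Sx^k$ and $B^{N+1+k}=SB^kS$ for $0\le k\le N$, and extend with period $2N+2$. By \eqref{plane}, $B^{k+1}=\BFGS(B^k,s^k,y^k)$ for all $k$, where $y^k:=B^{k+1}s^k$.

\emph{Step 3: the gradients.} For $0\le k\le N$, call $f_1$ active if $k$ is even, and $f_2$ if $k$ is odd. At $x^k$, give the active objective the gradient $g^k=-B^ks^k/\delta$. Give the other objective the gradient $\hat g^k=g^{k-1}+y^{k-1}$, with $\hat g^0=(1,-\omega)$. At $Sx^k$, use the images of these gradients under $S$. The formulas above give $g^0=x^0$, $g^N=x^N$, $y^{N-1}=-l_{N-1}(e_1+O(\delta^2))$, and
\begin{equation}\label{grads}
\begin{aligned}
g^k&=q^k\zeta^k+\xi_k\,(O(\delta^2),O(\delta))&&(k\le N-1),\\
y^k&=-l_k\big(\tfrac16+O(\delta)\big)\zeta^{k+1}&&(k\le N-2).
\end{aligned}
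\end{equation}
For $k<N$, $y^k$ is the gradient difference of the active objective by definition. The same holds for $k=N$, since $Sg^0-g^N=w-x^N=y^N$.

Next, $\ip{\hat g^0-g^0}{p^0}=\omega\epsilon-\epsilon^2>0$. By \eqref{grads}, $\ip{\hat g^k-g^k}{p^k}$ equals $11\delta/6+O(\delta^2)$ for $k=1$, and $q^{k-1}(\delta+O(\delta^2))$ for $2\le k<N$. Also $\ip{\hat g^N-g^N}{s^N}=\xi_N(-\omega+O(\delta))$. Hence $\ip{\hat g^k}{s^k}<\ip{g^k}{s^k}$ for all $k\le N$. It follows that $s^k/\delta$ solves \eqref{sub}, and that the multiplier is concentrated on the active objective. So the method follows the cycle for any objectives with these gradients. Since $s^k\ne0$, no iterate is Pareto critical.

\emph{Step 4: the objectives.} Let $a_i^k$ be the first component of the gradient prescribed for $f_i$ at $x^k$, $0\le k\le N$. By \eqref{grads}, $a_i^k=\xi_k(1+O(\delta))$, and each quotient $(a_i^k-a_i^{k+1})/l_k$ is within $O(\delta)$ of one of the numbers $1/6$, $1$, $11/6$, $71/36$, $6$. So there is an even function $\varphi_i$ with $\varphi_i'(\xi_k)=a_i^k$, whose derivative is continuous and piecewise linear with slopes in $[1/7,7]$. With $\omega_1=0$ and $\omega_2=\omega$, the function
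\[
\bar f_i(x)=\varphi_i(x_1)+\varphi_i(x_2)-\omega_ix_1x_2
\]
is $(3/70)$-strongly convex and has an $8$-Lipschitz gradient. At a point $x$ of the cycle, let $e(x)$ be the prescribed gradient of $f_i$ minus $\nabla\bar f_i(x)$. Then $e(x^k)=\xi_k(O(\delta^2),O(\delta))$ and $e(Sx^k)=\xi_k(O(\delta),O(\delta^2))$.

Take two distinct points $x,x'$ of the cycle, and let $\xi$ be the larger of their scales $\xi_k$. If they belong to the same half of the cycle, then $\|x'-x\|\ge\delta\xi$, and the component of $x'-x$ transverse to the axis of that half is $O(\delta^2\xi)$. Otherwise $\|x'-x\|\ge\xi/2$. In both cases
\[
\|e(x)\|=O(\|x'-x\|),\qquad\ip{e(x)}{x'-x}=O(\delta)\|x'-x\|^2 .
\]
Thus the prescribed gradients, together with the values of $\bar f_i$, satisfy Lemma \ref{linterp} with $c=1/50$ and an absolute constant $K$. The lemma provides $f_1$ and $f_2$.
\end{proof}

\section{Conclusion and remarks}\label{s6}

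For strongly convex objectives with Lipschitz continuous gradients and Hessians, we determined the complexity of deterministic descent without line search in the range $n\ge2$, $\kappa\ge C$, $\Delta\ge\kappa^3$ and $\varepsilon\le e^{-Cn}$. It does not depend on the number of objectives, and it is attained without function values. For the fixed stepsize \eqref{tk} along the quasi-Newton direction of a common matrix, the spectral bounds have to be built into the update. BFGS can cycle for every $\delta\in(0,1]$, whereas \eqref{U} allows an asymptotically optimal range of $\delta$.

Some limitations remain. The upper bound \eqref{count} holds for all $\kappa$ and $\Delta_0$, but we do not claim that it is sharp outside the range above. It counts Jacobian evaluations in exact arithmetic, and each iteration solves a subproblem of the same form as in the multiobjective Newton method. Algorithm \ref{alg} also requires valid values of $L$ and $M$. The complexity for $\Delta<\kappa^3$, and the behavior of both updates with inexact gradients, are left for future work.

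\end{document}
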